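\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\let\emptyset\varnothing

\begin{document}

\title{A One-Third Law for Investors' Disclosure\\ of Sequential Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor takes a long or short position and then publishes verifiable evidence. She gathers up to $n$ signals in sequence, her search ends at an independent random time that the market does not observe, and she may publish any initial segment of her findings. We study equilibria in which an investor who withholds would have been taken at face value had she published everything. With symmetric position limits and no price impact, the price reaction captures more than one third of the variance of her information, for every distribution with finite variance. We find the exact worst-case share for each $n$. Without outside information it is $1$, $4/5$, $1/\sqrt2,\dots$, and it decreases to $1/3$. The worst case for a price-maximizing manager is zero, and no nonconstant convex payoff in the price guarantees more than $1/3$ for all $n$. When the opening trade moves the price as in Kyle (1985), full disclosure of a single signal can fail in arbitrarily deep markets. A guarantee survives in equilibria where trades depend on the evidence only through the report. In the continuous auction, with Back's pricing rule and a report fixed before trading, it is at least $1/12$.
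\end{abstract}

\section{Introduction}

Activist short sellers and other investors publish research on stocks in which they have just taken a position, and prices respond strongly (Ljungqvist and Qian 2016). Their critics reply that a report can be accurate in every detail and still mislead by omission. Gao and Lu (2024) give both sides a foundation. They let the sender of Dye (1985) choose her position before she discloses. She then always publishes her first signal. However, she sometimes suppresses a second one, and the price can move against her information.

This leaves open how much can be lost. Full disclosure already fails at the second signal, and an actual investigation has many steps. An investor who chooses both her position and the point at which her story ends might conceal nearly everything she knows. A manager can do so with a single signal. In this paper, we show that the investor cannot, and we determine exactly how much she can conceal.

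In our model, the investor obtains up to $n$ signals in a fixed order. Their joint distribution with firm value is arbitrary, apart from finite variance. Her search ends at an independent random time, which the market does not observe. She buys or sells up to one share, publishes an initial segment of her signals, and closes the position. We impose one condition on prices off the equilibrium path: an investor who withholds would have been taken at face value had she published everything. We measure informativeness by the variance of the price reaction divided by the variance of her own estimate of value.

As an illustration, suppose that an inspection of a lender's loan book changes the estimated value per share by $+3$ or $-3$, with equal probability. After bad news, a follow-up on the collateral succeeds with probability $2/5$. It takes the estimate to $-6$ with probability $5/8$ and to $+2$ otherwise. Good news is symmetric. There is an equilibrium in which the bad inspection alone is priced at $-2$, and an investor whose estimate is $+2$ sells short and omits the follow-up. Conditional on an inspection, her estimate has variance $15$ and the price has variance $12$. Thus, four fifths of her information reaches the price.

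Our first result shows that no example with two signals is worse, and it gives the exact worst case for every number of signals. When the market has no other source of information, the values are as follows.
\begin{center}
\begin{tabular}{l|cccc}
Number of signals & $1$ & $2$ & $3$ & $n\to\infty$\\ \hline
Smallest share revealed by an investor & $1$ & $4/5$ & $1/\sqrt2$ & $1/3$\\
Infimum of the share revealed by a manager & $0$ & $0$ & $0$ & $0$
\end{tabular}
\end{center}
The first entry is the single-signal unraveling result of Gao and Lu (2024). Two forces produce the others. Withheld news cannot be larger than the price move, since the investor could otherwise trade on that news and publish it. In addition, the market cannot discount a striking report too heavily. The follow-up findings average to the report's face value, so weak findings that are concealed must be balanced by strong findings that are published. A martingale inequality converts these two observations into the exact constants.

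Our second result shows that no sender with a nonconstant convex payoff in the price has a better worst case over all $n$. This class includes managers paid in stock and options. The ability to take either side is essential. If the limit on short positions is $1/\kappa$ times the limit on long positions, with $\kappa\ge1$, the guarantee falls to exactly $1/(2+\kappa)$.

Finally, we address the price impact of trading, which Gao and Lu (2024) leave as an open question. We let the investor open her position in either of the two markets of Kyle (1985). Exact unraveling turns out to be fragile. Consider one continuously distributed signal with full support. In a sufficiently deep single auction, full disclosure fails whenever good and bad news are not equally likely. In the continuous auction, with the pricing rule of Back (1992) and a report fixed before trading, it holds if and only if the prior mean is a median of the investor's estimate. In contrast, a guarantee survives for any number of signals, in equilibria where trades depend on the evidence only through the report. In the single auction, our bound tends to the frictionless one as the market deepens. In the continuous auction, the share is at least $1/12$ at every level of noise trading.

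\subsection{Related Literature}

The closest paper is Gao and Lu (2024). We take from it the trading game, the ordering of the evidence, and the observation that an investor withholds only moderate news. That paper characterizes equilibrium for two signals whose product is the firm's value. We ask what share of information is revealed, for any number of signals and any distribution.

Our result is a quantitative counterpart of the unraveling theorem of Grossman (1981) and Milgrom (1981), in the setting of Dye (1985) and Jung and Kwon (1988) where that theorem fails. Hart, Kremer, and Perry (2017), Jiang (2019), and Rappoport (2025) study general evidence structures, and Jiang's application also involves truncating a sequence. In these papers the sender prefers a higher action, and a pool of types earns a payoff between those of its members. This property fails for an investor, because good and bad news cancel. Our condition on beliefs and our existence argument are adapted from Hart, Kremer, and Perry. Bertomeu and Cianciaruso (2018) and Gieczewski and Titova (2026) study equilibrium selection, and Einhorn (2007) studies a sender whose preferred direction is random but exogenous. Ben-Porath, Dekel, and Lipman (2018) obtain worst-case bounds on a different quantity, the efficiency of project choice. We are not aware of an earlier distribution-free bound on the share of variance disclosed.

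Benabou and Laroque (1992) and Pasquariello and Wang (2019) also study traders who communicate with the market, but not through selective disclosure of evidence whose existence is uncertain. Our continuous auction relies on the solution of the trading problem in Back (1992).

On the technical side, we use a fixed-length variant of Doob's inequality. Cox (1984) found sharp fixed-length constants for the usual form of that inequality. We prove our variant by Burkholder's method of concave majorants (see Beiglb\"ock and Nutz 2014). The extremal martingale is a discrete version of the one in Dubins and Gilat (1978).

Section \ref{sec:model} describes the model, and Section \ref{sec:eq} contains the main results. Section \ref{sec:emp} discusses empirical implications. Section \ref{sec:ext} introduces price impact, many securities, and unordered evidence. Section \ref{sec:con} concludes. Proofs omitted from the text are in the appendix.

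\section{Model}\label{sec:model}

We measure all values and prices relative to the initial stock price. The firm's value $\theta$ therefore has mean zero. We assume that its variance is finite.

\medskip\noindent\textbf{Information Structure:} There are $n$ signals $s_1,\dots,s_n$, with values in standard Borel spaces and an arbitrary joint distribution with $\theta$. The investor observes the first $N$ of them. The number $N$ is independent of $(\theta,s_1,\dots,s_n)$ and takes each value in $\{0,\dots,n\}$ with positive probability. Her type is $t=(s_1,\dots,s_N)$, with $t=\emptyset$ if $N=0$. The \emph{face value} of a string of signals is
\[
v(s_1,\dots,s_k)=E[\theta\mid s_1,\dots,s_k],\qquad v(\emptyset)=0 .
\]
Her own estimate of the firm's value is $V=v(t)$. We assume $\Var(V)>0$.

\medskip\noindent\textbf{Trading:} The investor is risk neutral and chooses a position $\rho\in[-1,1]$. Until Section \ref{sec:ext}, her trade does not affect the price.

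\medskip\noindent\textbf{Disclosure:} She publishes a report $m=(s_1,\dots,s_K)$ with $K\le N$, and she may randomize. She \emph{withholds} if $K<N$. The market prices the report at $P(m)$. We write $P$ for the resulting random variable.

\medskip\noindent\textbf{Outside information:} With probability $q\in[0,1)$, independently of everything else, $\theta$ becomes public before she closes her position.

\medskip
Events occur in the following order.
\begin{itemize}
\item At date 1, the investor learns $t$ and opens her position at price zero.
\item At date 2, she publishes $m$. Outside information may then arrive.
\item At date 3, she closes her position, at $\theta$ if it is public and at $P(m)$ otherwise.
\end{itemize}
With the best position, the expected profit from report $m$ is $|qV+(1-q)P(m)|$.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium is a measurable reporting strategy and price function such that:
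\begin{enumerate}
\item[(i)] every type sends only reports that maximize her payoff;
\item[(ii)] $P(m)=E[\theta\mid m]$ almost surely;
\item[(iii)] if type $t$ withholds with positive probability, then $P(t)=v(t)$.
\end{enumerate}
\end{definition}

Condition (iii) holds in the equilibrium of Gao and Lu (2024), where only types with both signals withhold. When $q=0$, it also holds in every truth-leaning equilibrium of Hart, Kremer, and Perry (2017).\footnote{Truth-leaning requires that a type disclose fully whenever this is optimal, and that unused reports be taken at face value. If type $t$ withholds, report $t$ is strictly worse than some shorter report. With $q=0$, all types rank reports alike, so no type sends $t$.} An equilibrium exists whenever the signals take finitely many values (Lemma \ref{lem:exist} in the appendix). Our lower bounds apply to every equilibrium and do not require finiteness.

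Condition (ii) gives $P=E[V\mid m]$, and hence
\begin{equation}\label{eq:decomp}
\Var(V)=\Var(P)+E[(V-P)^2].
\end{equation}

\begin{definition}[Revealed Share]
The revealed share is $I=\Var(P)/\Var(V)$. A sender's guarantee is the infimum of $I$ over all $n$, all information structures, and all equilibria.
\end{definition}

Thus, $I$ is the reduction in mean squared pricing error that the report achieves, as a fraction of the reduction under full disclosure.

\section{Equilibrium}\label{sec:eq}

\subsection{Preliminary Analysis}

We begin with the news that can be withheld. Let $\gamma=(1-q)/(1+q)$.

\begin{lemma}\label{lem:withhold}
Whenever the investor withholds, $V$ lies between $-\gamma P$ and $P$. In particular, $|V|\le|P|$.
\end{lemma}

By condition (iii), she could have earned $|V|$ by publishing everything. The lemma therefore follows from
\[
0\le (qV+(1-q)P)^2-V^2=(1-q^2)(P-V)(V+\gamma P).
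\]
This is the two-tailed disclosure rule of Gao and Lu (2024).

Lemma \ref{lem:withhold} alone does not bound $I$. An investor with extreme news might publish all of it and barely move the price, because many investors with moderate news issue the same report. The next lemma limits this discount. Let $\mathcal F_k$ be the information in the string $(s_1,\dots,s_{\min(k,N)})$. In the baseline model, we apply the lemma with $\psi(x)=|x|$ and $R=|P|$.

\begin{lemma}\label{lem:face}
Suppose condition (ii) holds. Let $\psi\ge0$ be convex, and let $R$ be a square-integrable function of the report. Suppose that $\psi(P)\le R$, and that $\psi(V)\le R$ whenever the investor withholds. Then, for $0\le k\le n$,
\[
\psi(v(s_1,\dots,s_k))\le E[R\mid\mathcal F_k]\quad\text{almost surely on }\{N\ge k\}.
\]
Consequently, if $\psi(0)=0$, then almost surely
\begin{equation}\label{eq:WS}
W\equiv\max\{\psi(v(m)),R\}\ \le\ S\equiv\max\{E[R\mid\mathcal F_1],\dots,E[R\mid\mathcal F_{n-1}],R\}.
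\end{equation}
If $\psi(0)>0$, then \eqref{eq:WS} holds once $E[R]$ is added to the list that defines $S$.
\end{lemma}

Lemma \ref{lem:face} says that investors who reach a given finding move the price, on average, by at least its face value. Those who publish the finding are priced correctly as a group. Those who omit it move the price by at least the size of their own news. Hence the face value of any report is bounded by the maximum of a martingale that ends at the absolute price move.

It remains to control this maximum. For $c\in[1,2]$, let $z_1=\sqrt{1-1/c}$. As long as $z_j^2>0$, take $z_j$ to be the positive root and set
\begin{equation}\label{eq:rec}
a_j=\frac1{2c(1-z_j)},\qquad z_{j+1}^2=z_j^2-(a_j-z_j)^2 .
\end{equation}

\begin{lemma}\label{lem:mart}
For each $n$, there is a unique $c_n\in[1,2)$ for which $z_1,\dots,z_{n-1}>0$ and $z_n=0$. Every nonnegative square-integrable martingale $M_1,\dots,M_n$ satisfies
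\begin{equation}\label{eq:mart}
E\Big[M_n\max_{k\le n}M_k\Big]\le c_n\,E[M_n^2],
\end{equation}
and some nonzero martingale attains equality. The sequence $c_n$ increases strictly to $2$, with $c_1=1$, $c_2=9/8$, and $c_3=(1+\sqrt2)/2$.
\end{lemma}

\subsection{Main Results}

\begin{proposition}\label{prop:main}
For every information structure with $n$ signals and every equilibrium,
\[
I\ \ge\ \frac{1+q}{2c_n-1+q}\ >\ \frac{1+q}{3+q}\ \ge\ \frac13 .
\]
For every $n$ and $q$, the first inequality is an equality for some equilibrium of some finite information structure. Hence the investor's guarantee is exactly $(1+q)/(3+q)$.
\end{proposition}

To see where one third comes from, let $q=0$ and consider a report with price $P>0$. The estimates of its senders lie between $-P$ and its face value $W$, and they average to $P$. Their variance is therefore at most $2P(W-P)$. By Lemmas \ref{lem:face} and \ref{lem:mart}, the average of $|P|(W-|P|)$ over all reports is less than $\Var(P)$. Thus, the concealed variance is less than twice the revealed variance.

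The worst case is an escalating investigation. Each new signal either makes the investor's thesis more extreme or overturns it. When it is overturned, she publishes everything that came before. The contrary finding is just small enough that she does not gain by changing sides. In this structure every omission is misleading: the price and her estimate have opposite signs. The limit $1/3$ requires many such steps, so short investigations enjoy a considerably better bound.

\begin{corollary}\label{cor:GL}
In the equilibrium of Gao and Lu (2024), $I\ge(4+4q)/(5+4q)\ge4/5$ whenever the firm's value has finite variance and each signal arrives with probability strictly between zero and one.
\end{corollary}

This is the case $n=2$ of Proposition \ref{prop:main}. The bound does not depend on the investor's competence or on how often her reports mislead.

We next compare the investor with other senders. Let $q=0$, and let the sender's payoff in Definition \ref{def:eq} be $u(P)$. The investor has $u(w)=|w|$.

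\begin{proposition}\label{prop:compare}
Let $q=0$.
\begin{enumerate}
\item A manager, with $u(w)=w$, has guarantee zero, even if $n=1$.
\item An investor whose position is limited to $[-1/\kappa,1]$, with $\kappa\ge1$, has guarantee exactly $1/(2+\kappa)$.
\item For every nonconstant convex $u:\mathbb R\to\mathbb R$, the guarantee is at most $1/3$.
\end{enumerate}
\end{proposition}

A manager conceals a rare disaster, and such a disaster can account for almost all of the variance of her information. An investor profits from publishing it. A limit on short sales weakens this motive: she now conceals bad news up to $\kappa$ times as large as the price increase that she can obtain. Part 3 shows that no combination of stock and long option positions with a nonconstant payoff improves on the worst case of symmetric trading.

\section{Empirical Implications}\label{sec:emp}

The distribution of an investor's unpublished findings is hard to observe. The following predictions do not depend on it.

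\begin{corollary}\label{cor:emp}
In every equilibrium of the baseline model:
\begin{enumerate}
\item The remaining mispricing satisfies $E[(V-P)^2]\le\frac{2(c_n-1)}{1+q}\Var(P)$.
\item The investor's expected profit equals $E|P|$ and is at least $\frac{1+q}{3-q}E|V|$.
\item For every nondecreasing convex $\phi$ on $[0,\infty)$, $E[\phi(|V|/4)]\le E[\phi(|P|)]$.
\end{enumerate}
\end{corollary}

Part 1 concerns the portion of later returns that the investor could have predicted when she published. Its variance is less than twice that of the announcement return, and at most one quarter of it with two signals. The bound tightens as the information environment improves. It does not restrict returns due to news that she never had.

Part 2 compares her with a patient investor who has the same evidence and can wait until $\theta$ is known. That investor earns $E|V|$. Publication allows a short-horizon investor to earn at least a third of this amount, although the market discounts her reports.

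Part 3 concerns crash risk. The tails of her information cannot be heavier than those of announcement returns, up to a factor of four in scale. In particular, every moment of $V$ of order at least one is controlled by the same moment of $P$. No such restriction holds for managers.

\section{Extensions}\label{sec:ext}

\subsection{Price Impact}

We now set $q=0$ and let competitive market makers learn from the investor's opening trade. She still closes her position at the market's expectation of $\theta$ after the report. Throughout, $\xi$ is a standard normal variable with distribution function $\Phi$.

\medskip\noindent\textbf{Single auction:} The timeline is unchanged. The investor submits $\rho\in[-1,1]$. Market makers observe $Y=\rho+Z$, where $Z$ is independent normal noise with mean zero and variance $\sigma^2$, and execute the order at $p(Y)=E[\theta\mid Y]$. She then reports. Let $H(\rho)=E[p(\rho+Z)]$. If the position will be closed at price $w$, her maximal expected profit is
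\begin{equation}\label{eq:u1}
u(w)=\max_{|\rho|\le1}\rho\,(w-H(\rho)).
\end{equation}

\noindent\textbf{Continuous auction:} The investor privately fixes her report first. She then builds an absolutely continuous position $X_\tau$ over $\tau\in[0,1]$, without a position limit, and the report is published at time $1$. Market makers observe $Y=X+Z$, where $Z/\sigma$ is an independent standard Brownian motion. We consider equilibria with the pricing rule of Back (1992). Let $h$ be the nondecreasing function for which $h(\xi)$ has the distribution of $P$. The price at time $\tau$ is $H(\tau,Y_\tau/\sigma)$, where $H(\tau,y)=E[h(y+\sqrt{1-\tau}\,\xi)]$. Trading strategies must satisfy $E\int_0^1H(\tau,Y_\tau/\sigma)^2d\tau<\infty$. The appendix verifies that these prices are competitive and that her maximal expected profit is $\sigma u(w)$, where
\begin{equation}\label{eq:u2}
u(w)=\sup_y\{wy-\Gamma(y)\}+E[\Gamma(\xi)],\qquad \Gamma(y)=\int_0^yh(x)\,dx .
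\end{equation}

In both markets, the trading problem depends on the evidence only through the closing price. We can therefore let all types who send the same report trade in the same way. Order flow then adds nothing to the report, and the closing price is $P(m)$. A \emph{report-based equilibrium} consists of such optimal trading, competitive prices, and conditions (i)--(iii) with payoff $u(P(m))$. In the single auction, the investor has no reason to revise her report after the trade, because closing prices do not depend on $Y$.

The function $u$ is now an equilibrium object, and it need not be smallest at zero. This is why unraveling can fail.

\begin{proposition}\label{prop:fragile}
Let $n=1$ and $\alpha=\Pr(N=1)$. Suppose that $x=v(s_1)$ has a continuous distribution function $G$ that is strictly increasing on $\mathbb R$.
\begin{enumerate}
\item In the single auction, if $G(0)\ne1/2$, then for all sufficiently large $\sigma$ no perfect Bayesian equilibrium has full disclosure.
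\item In the continuous auction, a report-based equilibrium exists. Its disclosure strategy is unique up to null sets and does not depend on $\sigma$. Disclosure is full if and only if $\alpha G(0)\le1/2$ and $\alpha(1-G(0))\le1/2$. If $\alpha G(0)>1/2$, the investor withholds exactly when $x\in(\underline x,\bar x)$, where $\underline x<\bar x<0$ are determined by
\begin{equation}\label{eq:thresholds}
\alpha G(\underline x)=\frac12,\qquad(1-\alpha)\bar x+\alpha\int_{\underline x}^{\bar x}(\bar x-x)\,dG(x)=0 .
\end{equation}
The case $\alpha(1-G(0))>1/2$ is symmetric.
\end{enumerate}
\end{proposition}

If most findings are negative, market makers expect the investor to sell. An absence of selling is then good news, and an uninformed investor can profit from a small short position. An investor with mildly positive news prefers to imitate her in the single auction. In the continuous auction, an investor also trades against the price changes caused by noise, and this is least profitable when the closing price is at the median. Types between the median and the price of silence then have no reason to disclose. In equilibrium they are indifferent, and their silence moves the median up to that price.

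The next proposition shows that the amount of concealment nevertheless remains bounded.

\begin{proposition}\label{prop:impact}
For any $n$ and any information structure, every report-based equilibrium satisfies
\[
I\ge\frac1{(2c_n-1)\big(1+2\sqrt{e^{4/\sigma^2}-1}\,\big)^2}
\]
in the single auction, and $I\ge1/12$ in the continuous auction. In both markets, a report-based equilibrium exists whenever the signals take finitely many values.
\end{proposition}

As $\sigma\to\infty$, the first bound tends to the sharp constant of Proposition \ref{prop:main}. The second bound holds for every $\sigma$. Order flow in the continuous auction is symmetric even when the news is skewed. Hence one side of the market can be expensive only if published reports produce large price moves on that side.

\subsection{Many Securities and Unordered Evidence}

We return to the model without price impact and examine two other assumptions.

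\begin{proposition}\label{prop:scope}
\begin{enumerate}
\item Let $\theta\in\mathbb R^d$, and let the investor choose a portfolio from a compact convex set $C=-C$ with nonempty interior. Define $\|x\|=\max_{\rho\in C}\rho\cdot x$. For every $d$ and $q$, every equilibrium satisfies
\[
E\|P\|^2\ge\frac{E\|V\|^2}{2c_n-1}\ge\frac13E\|V\|^2 .
\]
\item Let $d=1$ and $q=0$. Suppose instead that each signal is observed independently with probability $1/2$, and that any subset of the observed signals may be published. For each $n$, there is a distribution for which every equilibrium has $I\le(4/3)^n/((3/2)^n-1)$. This bound tends to zero.
\end{enumerate}
\end{proposition}

Part 1 allows the investor to trade the target's competitors, suppliers, or derivatives. Part 2 identifies the boundary of our result. The variance guarantee relies on later findings building on earlier ones, so that the investor can shorten her account but cannot select freely from it.

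\section{Conclusions}\label{sec:con}

An investor who can take either side of a stock may mislead the market often, but with sequential evidence she cannot keep it uninformed. Without price impact, more than a third of her information reaches the price, and no nonconstant convex incentive gives a better guarantee. Price impact can destroy exact unraveling while leaving a bound of this kind in place.

Our analysis has several limitations. First, the bounds use condition (iii). We do not claim that other refinements imply it for general $n$, and our general existence result covers only finite signal spaces. Second, only the opening trade has price impact. The bounds for that case concern report-based equilibria, and we do not claim that their constants are sharp. Third, the continuous auction requires the report to be fixed in advance. An investor who could rewrite it after observing noise trades would hold an additional option, which we have not analyzed. Finally, our investor publishes once. How much more is revealed when she can trade between successive reports remains open.

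\appendix
\section*{Appendix}

We use two standard facts. First, a random variable with values in $[a,b]$ and mean $\mu$ has variance at most $(b-\mu)(\mu-a)$, with equality if it takes only the values $a$ and $b$ (Bhatia and Davis 2000). Second, a nonnegative square-integrable martingale with last term $R$ and maximum $S$ satisfies Doob's inequalities
\begin{equation}\label{eq:doob}
\lambda\Pr(S>\lambda)\le E[R\,1_{\{S>\lambda\}}]\quad(\lambda\ge0),\qquad E[S^2]\le2E[RS].
\end{equation}

\subsection*{Proof of Lemma \ref{lem:face}}

Fix $k$. Let $V'=P$ on $\{K\ge k\}$ and $V'=V$ on $\{K<k\}$. A report of length at least $k$ displays the first $k$ signals. Hence, for any $D\in\mathcal F_k$, the event $D\cap\{K\ge k\}$ is determined by $m$. Since $P=E[V\mid m]$, we obtain $E[V'\mid\mathcal F_k]=E[V\mid\mathcal F_k]=E[\theta\mid\mathcal F_k]$.

The event $\{N\ge k\}$ belongs to $\mathcal F_k$. On it, $E[\theta\mid\mathcal F_k]=v(s_1,\dots,s_k)$, because $N$ is independent. Also on this event, $K<k$ implies withholding, so $\psi(V')\le R$. The conditional Jensen inequality gives the first claim.

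For \eqref{eq:WS}, apply the first claim on $\{K=k\}$ for $1\le k\le n-1$. On $\{K=n\}$, the report reveals the type, so $v(m)=P$ and $W=R$. On $\{K=0\}$, we have $\psi(v(m))=\psi(0)$. This is either zero or, by the case $k=0$, at most $E[R]$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:mart}}

The case $n=1$ is immediate, so let $n\ge2$.

\subsubsection*{Step 1: The recursion has a solution}

Let $c=2$, and suppose $z_j=\frac12+\delta$ with $0\le\delta\le\frac14$. This holds for $j=1$. Then $a_j-z_j=\delta^2/(1-z_j)\in[0,\delta]$, so $z_j^2\ge z_{j+1}^2\ge\frac14+\delta$. By induction, all $z_j$ are positive at $c=2$.

Let $c^*$ be the infimum of those $c\ge1$ for which $z_1^2,\dots,z_n^2$ are defined and positive throughout $(c,2]$. By continuity, $c^*<2$. At $c^*$, some first $z_j^2$ with $j\le n$ fails to be positive, and by continuity it equals zero. If $j<n$, then $z_{j+1}^2\to-1/(2c^*)^2$ as $c\downarrow c^*$, a contradiction. Thus, $c^*$ has the required property.

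Now fix any $c\in[1,2)$ with that property. For $j<n$,
\begin{equation}\label{eq:gap}
a_j-z_j=\frac{1-2cz_j(1-z_j)}{2c(1-z_j)}\ge\frac{2-c}8>0 .
\end{equation}
Hence $z_j$ and $a_j$ decrease in $j$. Since $a_1=(1+z_1)/2<1$, we have $0<z_j<a_j<1$ for $j<n$.

\subsubsection*{Step 2: The inequality}

Let $\varphi_0(x)=x-cx^2$. For $1\le j<n$, define the affine function
\[
\ell_j(x)=c(a_j-z_jx)^2-cz_j^2x^2=ca_j^2+(1-2ca_j)x .
\]
The second equality uses $2ca_j(1-z_j)=1$. It shows that $\ell_j$ is the tangent to $\varphi_0$ at $a_j$. Let $\varphi_j=\varphi_0$ on $[0,a_j]$ and $\varphi_j=\ell_j$ on $[a_j,\infty)$. Each $\varphi_j$ is concave. Because the $a_j$ decrease, $\ell_j$ is also tangent to $\varphi_{j-1}$ at $a_j$, so $\varphi_{j-1}\le\varphi_j$. By \eqref{eq:rec} and the definition of $z_1$,
\[
\varphi_{j-1}(1)=-cz_j^2\qquad(1\le j\le n).
\]

Put $B_j(x,s)=s^2\varphi_j(x/s)$ for $x\ge0$ and $s>0$. We claim that
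\begin{equation}\label{eq:bell}
B_{j-1}(x,\max\{x,s\})\le B_j(x,s)\qquad(1\le j<n).
\end{equation}
For $x\le s$, this is $\varphi_{j-1}\le\varphi_j$. For $x>s$, the left side is $-cz_j^2x^2$, and the right side is $s^2\ell_j(x/s)=c(a_js-z_jx)^2-cz_j^2x^2$.

Let $S_k=\max_{i\le k}M_i$. The martingale vanishes on $\{M_1=0\}$, so we may assume $M_1>0$. By \eqref{eq:bell} and the conditional Jensen inequality,
\[
E[B_{n-k-1}(M_{k+1},S_{k+1})]\le E[B_{n-k}(M_{k+1},S_k)]\le E[B_{n-k}(M_k,S_k)].
\]
Chaining these inequalities gives
\[
E[M_nS_n-cM_n^2]=E[B_0(M_n,S_n)]\le E[B_{n-1}(M_1,M_1)]=-cz_n^2E[M_1^2]=0 .
\]

\subsubsection*{Step 3: Equality}

Set $a_0=1$ and $x_1=1$. Define $p_k=a_{n-k}x_k$ for $k\le n$, and $x_{k+1}=p_k/z_{n-k}$ for $k<n$. Then $p_k<x_k<x_{k+1}$ for $k<n$, and $0<p_1<\dots<p_n=x_n$. Consider the martingale that starts at $x_1$ and moves from $x_k$ either to $x_{k+1}$ or to $p_k$, where it stays.

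Let $j=n-k$. The two possible values of $M_{k+1}/x_k$ are $a_j$ and $a_j/z_j$. The function $\varphi_j$ is affine between them, and \eqref{eq:bell} is an equality at both. After the martingale stops, the ratio of its value to its maximum stays at $a_j$, where $\varphi_0,\dots,\varphi_j$ agree. Thus, every inequality in Step 2 is an equality. With $\pi_k=\Pr(M_n=p_k)>0$, we obtain
\begin{equation}\label{eq:extremal}
x_k=\frac{\sum_{j\ge k}\pi_jp_j}{\sum_{j\ge k}\pi_j},\qquad\sum_k\pi_kp_k(x_k-p_k)=(c-1)\sum_k\pi_kp_k^2 .
\end{equation}

\subsubsection*{Step 4: The constants}

Steps 2 and 3 show that $c$ is the best constant in \eqref{eq:mart}, so it is unique. The best constant is nondecreasing in $n$, since a martingale can be extended by repeating its last term. The recursion rules out $c_n=c_{n+1}$. Summing \eqref{eq:rec} and using \eqref{eq:gap} gives $1>z_1^2\ge(n-1)(2-c_n)^2/64$, so $c_n\to2$.

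Finally, $z_{j+1}=0$ if and only if $a_j=2z_j$. At $c=9/8$, we have $z_1=1/3$ and $a_1=2/3$. At $c=(1+\sqrt2)/2$, we have $z_1=\sqrt2-1$, $a_1=1/\sqrt2$, $z_2=1-1/\sqrt2$, and $a_2=2-\sqrt2$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:main}}

\subsubsection*{Step 1: The lower bound}

By Lemma \ref{lem:withhold}, Lemma \ref{lem:face} applies with $\psi(x)=|x|$ and $R=|P|$. Let $e=1$ if $P\ge0$ and $e=-1$ otherwise. We claim that, almost surely,
\begin{equation}\label{eq:range}
-\gamma R\le eV\le W .
\end{equation}
When the investor withholds, this follows from Lemma \ref{lem:withhold}. Otherwise $V=v(m)$, which gives the upper bound. For the lower bound, consider the event $D=\{ev(m)<R\}$, which is determined by $m$. On $D$ we have $eV\le R$, strictly so if $K=N$. Since $E[(R-eV)1_D]=0$, the event $D\cap\{K=N\}$ is null. Thus, an investor who discloses fully has $eV\ge R$ almost surely. This proves \eqref{eq:range}.

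Conditional on $m$, the variable $eV$ has mean $R$. The variance bound, \eqref{eq:WS}, and Lemma \ref{lem:mart} now give
\begin{equation}\label{eq:resid}
E[(V-P)^2]\le(1+\gamma)E[R(W-R)]\le(1+\gamma)E[R(S-R)]\le(1+\gamma)(c_n-1)\Var(P).
\end{equation}
Since $1+\gamma=2/(1+q)$, the lower bound follows from \eqref{eq:decomp}.

\subsubsection*{Step 2: A family of information structures}

We describe a construction, which we call a \emph{ladder}, in enough generality for later use. Take any $0<p_1<\dots<p_n$, any positive probabilities $\pi_1,\dots,\pi_n$ that sum to one, and any $d_1,\dots,d_n\ge0$. Define
\[
\Pi_k=\sum_{j\ge k}\pi_j,\qquad x_k=\frac1{\Pi_k}\sum_{j\ge k}\pi_jp_j,\qquad\lambda_k=\frac{p_k+d_k}{x_k+d_k}.
\]
Then $\lambda_k\in(0,1)$ for $k<n$, $\lambda_n=1$, and
\begin{equation}\label{eq:balance}
\lambda_kx_k-(1-\lambda_k)d_k=p_k .
\end{equation}

The first signal leads to rung 1 with probability $\varepsilon$. Otherwise, it reveals that $\theta=-\eta$, where $\eta=\varepsilon x_1/(1-\varepsilon)$. From rung $k<n$, the next signal leads to rung $k+1$ with probability $\Pi_{k+1}/(\Pi_k-\pi_k\lambda_k)$. Otherwise, it reveals that $\theta=-d_k$. Rung $n$ reveals that $\theta=p_n$. Once $\theta$ is revealed, all further signals are constant. Independently, let $\Pr(N=0)=1/2$ and $\Pr(N=k\mid N\ge k)=\pi_k\lambda_k/\Pi_k$ for $k\ge1$.

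By \eqref{eq:balance},
\[
\Pi_{k+1}x_{k+1}-\pi_k(1-\lambda_k)d_k=(\Pi_k-\pi_k\lambda_k)x_k .
\]
Backward induction then shows that rung $k$ has face value $x_k$, and $E[\theta]=0$. Among investors who reach rung 1, a fraction $\pi_k\lambda_k$ end their search on rung $k$. A fraction $\pi_k(1-\lambda_k)$ go on from rung $k$ and learn that $\theta=-d_k$.

Let every investor who reaches rung 1 report up to her last rung, and let all others disclose fully. Price rung $k$ at $p_k$ and every other report at face value. Condition (ii) follows from \eqref{eq:balance}, and condition (iii) holds by construction. The senders of rung $k$ have conditional variance $(x_k-p_k)(p_k+d_k)$. Types who never reach rung 1 contribute $O(\varepsilon^2)$ to the second moments. Therefore, as $\varepsilon\to0$,
\begin{equation}\label{eq:ladder}
\frac{E[(V-P)^2]}{\Var(P)}\to\frac{\sum_k\pi_k(x_k-p_k)(p_k+d_k)}{\sum_k\pi_kp_k^2}.
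\end{equation}
In the \emph{symmetric ladder}, the first signal instead leads with equal probabilities to rung 1 and to its mirror image, in which all signs are reversed. The two sides of \eqref{eq:ladder} are then equal.

\subsubsection*{Step 3: The bound is attained}

Use the symmetric ladder with $p_k$ and $\pi_k$ from \eqref{eq:extremal}, and with $d_k=\gamma p_k$. We verify condition (i) on the positive side. A type on rung $k$ has $V>0$ and can obtain the prices $0,p_1,\dots,p_k$, so $p_k$ is best. A type with $V=-\gamma p_k$ who left rung $k$ can obtain only prices in $[V,p_k]$. Her profit is convex in the price and equals $\gamma p_k$ at both endpoints, so $p_k$ is again best.

By \eqref{eq:extremal}, the ratio in \eqref{eq:ladder} equals $(1+\gamma)(c_n-1)$, so \eqref{eq:resid} holds with equality.\footnote{Indifference plays no role in the value of the guarantee. With $d_k=\gamma'p_k$ and $0<\gamma'<\gamma$, withholding is strictly optimal and the equilibrium is truth-leaning. The bound is approached as $\gamma'\uparrow\gamma$.} The guarantee follows because $c_n\to2$. \hfill$\square$

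\subsection*{Proof of Proposition \ref{prop:compare}}

\subsubsection*{Part 1}

Let $\Pr(N=1)=1/2$. Let $s_1=\theta$ equal $-L$ with probability $1/(L+1)$ and $1$ otherwise. It is an equilibrium to disclose $1$ and withhold $-L$, with $P(\emptyset)=-L/(L+2)$. Then $|P|\le1$ and $\Var(V)=L/2$, so $I\to0$ as $L\to\infty$. Adding constant signals gives the same conclusion for every $n$.

\subsubsection*{Part 2}

Here $u(w)=\max\{w,-w/\kappa\}$. By conditions (i) and (iii), withholding implies $u(V)\le u(P)$. Apply Lemma \ref{lem:face} with $\psi=u$ and $R=u(P)$. As in the proof of \eqref{eq:range}, we have $V\in[-\kappa R,W]$ when $P=R\ge0$, and $V\in[-\kappa W,R]$ when $P=-\kappa R<0$. In both cases, the conditional variance of $V$ is at most $(1+\kappa)|P|(W-R)$.

By \eqref{eq:doob}, $E[(S-R)^2]\le E[R^2]\le\Var(P)$. The Cauchy--Schwarz inequality gives
\[
E[(V-P)^2]\le(1+\kappa)E[|P|(S-R)]\le(1+\kappa)\Var(P).
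\]
Hence $I\ge1/(2+\kappa)$. Conversely, take the ladder from \eqref{eq:extremal} with $d_k=\kappa p_k$. It satisfies condition (i), because $u(-d_k)=u(p_k)$ and $u(-\eta)>u(0)$. The limit in \eqref{eq:ladder} is $(1+\kappa)(c_n-1)$, which tends to $1+\kappa$.

\subsubsection*{Part 3}

A nonconstant convex function tends to $+\infty$ in at least one direction. By reflection, assume that $u(w)\to\infty$ as $w\to\infty$. Choose $p_0>1$ so that $u$ is increasing on $[p_0,\infty)$ and exceeds $\max_{[-1,1]}u$ there. If $u(-w)\to\infty$ as well, require the same of $w\mapsto u(-w)$.

Fix $r>1$, and use the ladder with $p_k=p_0r^k$ and $\pi_k$ proportional to $r^{-2k}$. If $u(-d_k)\le u(p_k)$ for all $k$, the types who reach rung 1 report optimally. If $u\ge u(0)$ on $(-\infty,0)$, so do the types with $V=-\eta$. Otherwise, $u$ is increasing on $[-\eta,0]$ for small $\varepsilon$. In that case, we let those types stay silent, with the Bayesian price $P(\emptyset)\in(-\eta,0)$. This is an equilibrium, and \eqref{eq:ladder} is unaffected.

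Since $\pi_kp_k^2$ is constant, the limit in \eqref{eq:ladder} equals
\begin{equation}\label{eq:geo}
\frac1n\sum_{k=1}^n\Big(\frac{x_k}{p_k}-1\Big)\Big(1+\frac{d_k}{p_k}\Big),\qquad\text{where}\quad\frac{x_k}{p_k}=\frac{1+r^{-1}}{1+r^{-(n-k+1)}}\ge1 .
\end{equation}
If $u(-w)$ does not tend to infinity, then $u$ is nondecreasing. The $d_k$ can then be arbitrarily large, and the guarantee is zero.

Otherwise, let $d_k^+$ be the largest $d$ with $u(-d)\le u(p_k)$, and let $d_k^-$ be the largest $d$ with $u(d)\le u(-p_k)$. We may use $d_k^+$ in the ladder and $d_k^-$ in its mirror image. Comparing $u(p_i)$ with $u(-p_j)$ shows that, for every pair $(i,j)$, either $d_i^+\ge p_j$ or $d_j^-\ge p_i$. Also, every $d\ge0$ satisfies $d\ge(1-r^{-1})\sum_{j:\,p_j\le d}p_j$. With $n'=n-\lceil\sqrt n\rceil$, it follows that
\[
\sum_{k\le n'}\frac{d_k^++d_k^-}{p_k}\ge(1-r^{-1})\sum_{i,j\le n'}r^{-|i-j|}=(1+r^{-1})\,n+o(n).
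\]
Moreover, $x_k/p_k-1\to r^{-1}$ uniformly over $k\le n'$. Hence, for one of the two ladders, \eqref{eq:geo} is at least $r^{-1}\big(1+(1+r^{-1})/2\big)-o(1)$. Letting $n\to\infty$ and then $r\downarrow1$ takes this bound to $2$. By \eqref{eq:decomp}, the guarantee is at most $1/3$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:emp}}

Part 1 is \eqref{eq:resid}. For Part 2, \eqref{eq:range} gives $e(qV+(1-q)P)\ge\gamma R\ge0$. The expected profit conditional on $m$ is therefore $R$. It also gives $|V|\le eV+2\gamma R$, so
\[
E[\,|V|\mid m]\le(1+2\gamma)R=\frac{3-q}{1+q}R\le3R .
\]
For Part 3, let $b\ge0$. Since $|V|\le W\le S$ and $W$ is a function of $m$,
\[
E[(|V|-4b)^+]\le E[|V|1_{\{W>4b\}}]\le3E[R1_{\{S>4b\}}]\le4E[(R-b)1_{\{S>4b\}}]\le4E[(R-b)^+].
\]
The third inequality uses \eqref{eq:doob}. Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(x-b)^+$, which proves the claim. \hfill$\square$

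\subsection*{The Trading Stage}

\subsubsection*{Single auction}

Let $f_\rho$ be the density of $\rho+Z$, and let $\bar f$ be the equilibrium density of $Y$. The latter is a mixture of the $f_{\rho'}$ with $|\rho'|\le1$. Since $\int f_\rho^2/f_{\rho'}=e^{(\rho-\rho')^2/\sigma^2}$, Jensen's inequality gives $\int f_\rho^2/\bar f\le e^{4/\sigma^2}$.

In a report-based equilibrium, and in any equilibrium with full disclosure, $p(Y)=E[P\mid Y]$. It has mean zero and variance at most $\Var(P)$. Applying the Cauchy--Schwarz inequality to $H(\rho)=\int p\,(f_\rho/\bar f-1)\bar f$, and then using \eqref{eq:u1}, we obtain
\begin{equation}\label{eq:Delta}
|H(\rho)|\le\Delta\equiv\sqrt{(e^{4/\sigma^2}-1)\Var(P)},\qquad\big|u(w)-|w|\big|\le\Delta .
\end{equation}

\subsubsection*{Continuous auction}

The argument is that of Back (1992). We repeat it because our $h$ can have jumps and flat parts. Rescaling quantities, we take $\sigma=1$.

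The function $J(\tau,y)=E[\Gamma(y+\sqrt{1-\tau}\,\xi)]$ is continuous on $[0,1]\times\mathbb R$. For $\tau<1$, it is smooth and satisfies $J_\tau+\frac12J_{yy}=0$ and $J_y=H$. It\^o's formula gives $\Gamma(Y_1)-E[\Gamma(\xi)]=\int_0^1H\,dY$. The investor's profit is therefore
\[
\int_0^1(w-H)\,dX=wY_1-\Gamma(Y_1)+E[\Gamma(\xi)]+\int_0^1(H-w)\,dZ .
\]
The last term has mean zero, so \eqref{eq:u2} is an upper bound.

For any $y$, the strategy $dX_\tau=(y-Y_\tau)\,d\tau/(1-\tau)$ makes $Y$ a Brownian bridge ending at $y$. It is admissible. Indeed, the Cauchy--Schwarz inequality gives $H(\tau,x)^2\le\Var(P)(1-\tau^2)^{-1/2}e^{x^2}$, and the bridge is Gaussian with bounded mean and variance at most $1/4$. This proves \eqref{eq:u2}. Any $y$ with $h(y)=w$ is optimal.

Let the investor draw $y$ from the standard normal distribution conditional on $h(y)=P$, and follow the bridge. The endpoint is then standard normal, so $Y$ is a Brownian motion in its own filtration. Since $P=h(Y_1)$, the price $H(\tau,Y_\tau)$ is the conditional expectation of $P$, and hence of $\theta$.

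Finally, let $F$ be the distribution function of $P$. The maximizers in \eqref{eq:u2} are the $y$ with $F(w-)\le\Phi(y)\le F(w)$. In the interior of the set where $u$ is finite, its one-sided derivatives are therefore
\begin{equation}\label{eq:slopes}
u'_-(w)=\Phi^{-1}(F(w-)),\qquad u'_+(w)=\Phi^{-1}(F(w)).
\end{equation}

\subsection*{Proof of Proposition \ref{prop:fragile}}

\subsubsection*{Part 1}

Suppose that equilibria with full disclosure exist along a sequence $\sigma\to\infty$. In each of them, the closing price is $x$ after disclosure and zero after silence, for almost every order flow. Thus, $u(x)\ge u(0)$ for almost every type $x$. By continuity and full support, zero minimizes $u$.

By \eqref{eq:Delta}, an optimal order satisfies $\rho V\ge|V|-2\Delta$, and $\Delta\to0$. Hence $\rho\to\operatorname{sign}(V)$ on $\{V\ne0\}$. Optimal orders are subgradients of $u$, so they are nondecreasing in $V$. For large $\sigma$, it follows that
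\[
p'(y)=\operatorname{Cov}(V,\rho\mid Y=y)/\sigma^2>0 .
\]
Then $H$ is continuous and strictly increasing. By \eqref{eq:u1}, $u$ vanishes at $H(0)$ and is positive elsewhere. Therefore $H(0)=0$, and the only optimal order at $V=0$ is zero. We conclude that
\[
E[\rho]\to\alpha(1-2G(0)),\qquad E[V\rho]\to E|V| .
\]

We now compute $H(0)$ directly. For fixed $\xi$, let $L=\exp(\rho\xi/\sigma-\rho^2/(2\sigma^2))$. Define $A(\xi)=E[VL]=E[V(L-1)]$ and $B(\xi)=E[L]$, where the expectations are over $(V,\rho)$. Then $p(\sigma\xi)=A(\xi)/B(\xi)$ and $E[A(\xi)]=0$, so
\[
H(0)=-E\Big[\frac{A(\xi)(B(\xi)-1)}{B(\xi)}\Big].
\]
For each $\xi$, we have $\sigma(L-1)-\rho\xi\to0$ uniformly in $\rho$. For $\sigma\ge1$, we also have $\sigma|L-1|\le(|\xi|+1)e^{|\xi|+1}$ and $B(\xi)\ge e^{-|\xi|-1}$. Dominated convergence yields
\[
\sigma^2H(0)\to-\alpha(1-2G(0))\,E|V|\ne0 .
\]
This contradicts $H(0)=0$.

\subsubsection*{Part 2}

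Take an equilibrium, and let $\bar x=P(\emptyset)$. The distribution $F$ has its only atom at $\bar x$, so $u(\bar x)$ is finite. Up to null sets, types with $u(x)>u(\bar x)$ disclose and types with $u(x)<u(\bar x)$ withhold. If $P$ were bounded on one side, $u$ would be infinite beyond the bound, and the types there would disclose, a contradiction. Hence $u$ is finite everywhere, and \eqref{eq:slopes} applies.

Suppose first that $F(\bar x-)<1/2<F(\bar x)$. Then $\bar x$ is the unique minimizer of $u$, so disclosure is full and $\bar x=0$. This requires $\alpha G(0)<1/2$ and $\alpha(1-G(0))<1/2$.

Suppose next that $F(\bar x-)\ge1/2$. Then $F(\bar x)>1/2$, so all types above $\bar x$ disclose. If $F(\bar x-)>1/2$, the set $\{u<u(\bar x)\}$ is a nonempty interval $(b,\bar x)$. Its types withhold, so $F$ is constant there and $u$ has constant positive slope. A finite $b$ would satisfy $u(b)=u(\bar x)$, which is impossible. If $b=-\infty$, then $F(\bar x-)=0$, which is also impossible. Hence $F(\bar x-)=1/2$.

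Let $\underline x=\inf\{w:F(w)\ge1/2\}\le\bar x$. The function $u$ decreases strictly up to $\underline x$ and is constant on $[\underline x,\bar x]$. Thus, all types below $\underline x$ disclose, which gives $\alpha G(\underline x)=1/2$. Since $F$ puts no mass on $(\underline x,\bar x)$, almost all types in that interval withhold. Bayes' rule gives the second equation in \eqref{eq:thresholds}.

That equation forces $\bar x\le0$, and hence $\alpha G(0)\ge1/2$. If $\alpha G(0)=1/2$, then $\underline x=\bar x=0$ and disclosure is full. If $\alpha G(0)>1/2$, its left side increases strictly in $\bar x$, is negative at $\underline x$, and is positive at zero. It thus has a unique root, which lies in $(\underline x,0)$.

The remaining case, $F(\bar x)\le1/2$, is symmetric and requires $\alpha(1-G(0))\ge1/2$. Because $\alpha<1$, the three parameter regions are disjoint, which proves uniqueness. In each region, \eqref{eq:slopes} shows that the stated strategy makes $u$ minimal at $\bar x$ and throughout the withholding interval. With disclosures priced at face value, it is therefore an equilibrium. \hfill$\square$

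\subsection*{Proof of Proposition \ref{prop:impact}}

\subsubsection*{Step 1: A general bound}

\begin{lemma}\label{lem:norm}
Let $\theta\in\mathbb R^d$ and $\psi(x)=\|x-\mu\|$, for any norm and any $\mu$. Under the hypotheses of Lemma \ref{lem:face}, $E\|V-\mu\|^2\le3E[R^2]$. If $\mu=0$, the factor $3$ can be replaced by $2c_n-1$.
\end{lemma}

The proof of Lemma \ref{lem:face} applies to vectors without change. Let $\lambda=\Pr(K=N\mid m)$. If $W>R$, the identity
\[
P-\mu=\lambda(v(m)-\mu)+E[(V-\mu)1_{\{K<N\}}\mid m]
\]
gives $R\ge\lambda W-(1-\lambda)R$, that is, $\lambda(W+R)\le2R$. Whether or not $W>R$, it follows that
\[
E[\|V-\mu\|^2\mid m]\le R^2+\lambda(W+R)(W-R)\le2RW-R^2 .
\]
Lemma \ref{lem:norm} now follows from \eqref{eq:WS} and \eqref{eq:mart}. The martingale has $n$ terms if $\mu=0$ and $n+1$ terms otherwise.

\subsubsection*{Step 2: The single auction}

Withholding implies $u(V)\le u(P)$. By \eqref{eq:Delta}, it implies $|V|\le R\equiv|P|+2\Delta$. Minkowski's inequality gives $E[R^2]\le(1+2\sqrt{e^{4/\sigma^2}-1})^2\Var(P)$. Apply Lemma \ref{lem:norm} with $\mu=0$.

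\subsubsection*{Step 3: The continuous auction}

Let $\mu=h(0)$ and $R=\sup\{|w-\mu|:u(w)\le u(P)\}$. Then $|P-\mu|\le R$, and $|V-\mu|\le R$ whenever the investor withholds. Put $\Gamma_\mu(y)=\Gamma(y)-\mu y$. Since $h$ is nondecreasing, $0\le\Gamma_\mu(y)\le|y|\,|h(y)-\mu|$.

Fix $y\ne0$, and suppose $u(w)\le u(h(y))$. By \eqref{eq:u2}, every $y'$ satisfies
\[
(w-\mu)y'-\Gamma_\mu(y')\le|y|\,|h(y)-\mu|-\Gamma_\mu(y).
\]
Taking $y'=y$ and $y'=-y$, we find that
\[
|w-\mu|\le|h(y)-\mu|+|h(-y)-\mu|=|h(y)-h(-y)| .
\]
Since $P$ is distributed as $h(\xi)$, we have $E[R^2]\le E[(h(\xi)-h(-\xi))^2]\le4\Var(P)$. By Lemma \ref{lem:norm}, $\Var(V)\le E[(V-\mu)^2]\le12\Var(P)$.

\subsubsection*{Step 4: Existence}

\begin{lemma}\label{lem:exist}
If the signals take finitely many values, the baseline model has an equilibrium, and each auction has a report-based equilibrium.
\end{lemma}

We use the perturbation of Hart, Kremer, and Perry (2017). Discard strings that have probability zero. Require each type to disclose fully with probability at least $\varepsilon$, and pay her a bonus $\varepsilon$ when she does so. Every report then has positive probability, so Bayesian prices are continuous in the reporting strategy.

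We next check the continuity of payoffs. It is immediate in the baseline model. In the single auction, we add to the strategy a distribution of orders for each report, with the weak topology. Prices are bounded, so dominated convergence makes $H(\rho)$ jointly continuous in $\rho$, the strategy, and the report prices.

In the continuous auction, convergence of the distribution of $P$ implies that $\Gamma$ converges locally uniformly and that $E[\Gamma(\xi)]$ converges. Hence $u(P(m))$ is lower semicontinuous for every report. If the probability of $m$ stays bounded away from zero, a maximizer in \eqref{eq:u2} can be chosen in a fixed compact set. For such reports, $u(P(m))$ is continuous.

The Kakutani--Fan--Glicksberg theorem now gives a profile in which reports are optimal in the perturbed game and, in the single auction, orders are optimal for each report. We claim that if type $t$ withholds in this profile, by sending some $m$, then no other type sends $t$. It follows that $P(t)=v(t)$.

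When $q=0$, all types rank reports alike apart from the bonus. Every longer type therefore strictly prefers $m$ to $t$, which proves the claim.

For the baseline model with $q>0$, we use downward induction on the length of $t$. Suppose that some longer types $t'$ send $t$. By induction, their full reports are priced at face value. Because of the bonus, $v(t')$ lies strictly between $-\gamma P(t)$ and $P(t)$. By symmetry, assume $P(t)>0$. Bayes' rule then gives $v(t)>P(t)>v(t')$. Since $t'$ could send $m$,
\[
|qv(t')+(1-q)P(m)|\le qv(t')+(1-q)P(t).
\]
Adding $q(v(t)-v(t'))$ and using the triangle inequality, we obtain the same inequality for type $t$. With the bonus, she strictly prefers full disclosure to $m$, a contradiction.

Finally, let $\varepsilon\to0$ along a subsequence on which strategies and prices converge. Conditions (ii) and (iii) pass to the limit. A report that a type uses in the limit is eventually used with probability greater than $\varepsilon$, so it is eventually optimal for her. The continuity properties above then give condition (i) and the optimality of orders. \hfill$\square$

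\subsection*{Proof of Proposition \ref{prop:scope}}

\subsubsection*{Part 1}

Withholding implies $\|V\|\le\|qV+(1-q)P\|$, and hence $\|V\|\le\|P\|$. Apply Lemma \ref{lem:norm} with $\mu=0$ and $R=\|P\|$.

\subsubsection*{Part 2}

Let the signals be independent and uniform on $\{0,1\}$, and let $\theta=2^ns_1\cdots s_n-1$. An equilibrium exists by the argument for Lemma \ref{lem:exist} with $q=0$.

The variable $V+1$ is a product of independent factors. Each equals $1$, $2$, or $0$, with probabilities $1/2$, $1/4$, and $1/4$. Hence $\Var(V)=(3/2)^n-1$. Let $O$ be the set of indices at which the investor observes a one. Then $E[\theta\mid O]+1$ is a product of independent factors, each equal to $2$ or $2/3$, with probabilities $1/4$ and $3/4$. Hence $\Var(E[\theta\mid O])=(4/3)^n-1$.

Every report is either used or, by condition (iii), priced at face value. Thus, all prices are at least $-1$, and any report containing a zero has price $-1$. Let $Q$ be the highest price among the reports that contain only ones from $O$. It is a function of $O$. If $Q>1$, optimality gives $P=Q$. Otherwise, $|P|\le1$.

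For each value $w>1$ of $P$, the events $\{P=w\}$ and $\{Q=w\}$ therefore coincide, so $E[\theta\mid Q=w]=w$. It follows that
\[
\Var(P)\le1+\Var(E[\theta\mid Q])\le1+\Var(E[\theta\mid O])=(4/3)^n .
\]
Dividing by $\Var(V)$ completes the proof. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5.

Beiglb\"ock, M. and Nutz, M. (2014). Martingale inequalities and deterministic counterparts. \emph{Electronic Journal of Probability} 19, no.\ 95.

Ben-Porath, E., Dekel, E., and Lipman, B. L. (2018). Disclosure and choice. \emph{Review of Economic Studies} 85.

Benabou, R. and Laroque, G. (1992). Using privileged information to manipulate markets: Insiders, gurus, and credibility. \emph{Quarterly Journal of Economics} 107.

Bertomeu, J. and Cianciaruso, D. (2018). Verifiable disclosure. \emph{Economic Theory} 65.

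Bhatia, R. and Davis, C. (2000). A better bound on the variance. \emph{American Mathematical Monthly} 107.

Cox, D. C. (1984). Some sharp martingale inequalities related to Doob's inequality. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes--Monograph Series 5.

Dubins, L. E. and Gilat, D. (1978). On the distribution of maxima of martingales. \emph{Proceedings of the American Mathematical Society} 68.

Dye, R. A. (1985). Disclosure of nonproprietary information. \emph{Journal of Accounting Research} 23.

Einhorn, E. (2007). Voluntary disclosure under uncertainty about the reporting objective. \emph{Journal of Accounting and Economics} 43.

Gao, P. and Lu, J. (2024). A theory of investors' disclosure. arXiv:2404.07630.

Gieczewski, G. and Titova, M. (2026). Coalition-proof disclosure. arXiv:2610.15087.

Grossman, S. J. (1981). The informational role of warranties and private disclosure about product quality. \emph{Journal of Law and Economics} 24.

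Hart, S., Kremer, I., and Perry, M. (2017). Evidence games: Truth and commitment. \emph{American Economic Review} 107.

Jiang, S. (2019). Disclosure games with large evidence spaces. arXiv:1910.13633.

Jung, W.-O. and Kwon, Y. K. (1988). Disclosure when the market is unsure of information endowment of managers. \emph{Journal of Accounting Research} 26.

Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53.

Ljungqvist, A. and Qian, W. (2016). How constraining are limits to arbitrage? \emph{Review of Financial Studies} 29.

Milgrom, P. R. (1981). Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics} 12.

Pasquariello, P. and Wang, Y. (2019). Speculation with information disclosure. Working paper.

Rappoport, D. (2025). Evidence and skepticism in verifiable disclosure games. \emph{Theoretical Economics}.

}
\end{document}
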